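# Random Assignment with Arbitrarily Dependent Baseline Outcomes: Worst-Case Size and the Limits of Covariance Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under iid binary assignment, cross-unit dependence enters the first-order variance of the difference in means only through the treatment effects. I determine what inference on the population average effect is possible when the effects are well behaved and the baseline outcomes satisfy only a moment bound. Even with iid Gaussian effects and no cross-unit covariance of any kind, a one-sided 5% robust test has worst-case asymptotic size 11.46%. With $d$ outcomes, the worst-case tail of the Wald statistic lies between those of $\chi^2_{2d-1}$ and $\chi^2_{2d}$. No other procedure removes the problem for free. For assignment probability one half, I characterize the minimax expected volume, over iid normal models, of confidence sets that remain valid with such baselines. For one outcome, the minimax 95% half-length lies between 2.25 and 2.36 standard errors. As the number of outcomes grows, the large-sample cost approaches that of discarding half the sample.

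## 1. Introduction

Random assignment spares the researcher from modeling most of the dependence in the data. Let $Y_i=Y_i(0)+D_i\tau_i$, with iid binary $D_i$. Chetverikov, Hahn, Liao and Santos (2023, CHLS) show that correlation among the baseline outcomes $Y_i(0)$ drops out of the first-order OLS variance. Hounyo and Hwang (2026, HH) turn this into a theory of resampling. Their covariance filter shows that iid resampling misses exactly $\Delta_{\tau,n}=n^{-1}\sum_{i\ne j}\operatorname{Cov}(\tau_i,\tau_j)$, and their projected bootstrap restores that one term.

Both papers still restrict the baseline. CHLS assume a law of large numbers for its squares and for its products with the effects. HH maintain a Gaussian limit for OLS, and their feasible implementations use the same law of large numbers or dependence conditions on the entire score. The filter suggests that these restrictions are unnecessary, since the baseline enters through terms that assignment makes conditionally independent. *Is it enough to restrict dependence in the treatment effects alone?*

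It is not. Estimation error is the sum of sampling error in the average effect and noise due to assignment. The baseline sets the conditional variance of the second part, and that variance may depend on the realized value of the first. With one outcome, the limits of the studentized statistic have the form
$$
\boxed{T=\rho Z+\sqrt{1-\rho^2}\,N,}
$$
where $Z$ and $N$ are independent standard normals and $\rho\in[0,1]$ may depend on $Z$. Every such law can be approached by designs with iid Gaussian effects and zero covariance between all pairs of units.

The distortion grows with the number $d$ of outcomes. For the Wald statistic $|T_n|^2$,
$$
\boxed{P(\chi^2_{2d-1}>c)\le\sup_{\text{designs}}\ \limsup_n P(|T_n|^2>c)\le P(\chi^2_{2d}>c).}
$$
A nominal 5% test of ten effects can therefore reject a true null half of the time.

The main result applies to every confidence set, whether or not it is based on OLS or on resampling. At assignment probability one half, validity with arbitrary baselines forces larger sets even when the data follow the iid normal linear model. I identify the minimax expected volume exactly, as the value $v_d(\alpha)$ of a Gaussian variational problem. It always exceeds the Wald volume $\omega_d(\alpha)$, and for fixed $\alpha$,
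$$
\boxed{v_d(\alpha)/\omega_d(\alpha)=2^{d/2+O(\sqrt d)}.}
$$
Volume scales as $n^{-d/2}$, so this is asymptotically the cost of halving the sample.

**Scope of the results.** Assignment is iid Bernoulli, the only control is an intercept, and the target is the population average effect. The dimension is fixed as $n\to\infty$, and limits in $d$ are taken afterwards. The least favorable designs are triangular arrays in which baseline dispersion responds to the aggregate of the effects. They violate the hypotheses of CHLS and HH, so they limit extensions of those results without contradicting them.

**Relation to robust standard errors and adaptive trials.** Barrios et al. (2012), Zhang et al. (2025) and Ding et al. (2026) show that randomness of the regressor can justify standard errors under strong error dependence. The last two permit settings in which the errors are independent of the regressor or are conditioned upon. Here the errors respond to assignment, and the target averages over the effects. The impossibility theorem of HH concerns procedures that use only marginal information, and it disappears once the dependence structure of the effects is supplied. The present bound covers all procedures and holds when the effects are known to be iid.

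It is known that a random limiting variance can invalidate the bootstrap when it is dependent on the score; see Cavaliere and Georgiev (2020) and Boswijk et al. (2021). The scalar law $T$ also arises when a trial's sample size is chosen after an interim look. Proschan and Hunsberger (1995) maximized its upper tail, and the constant in Theorem 4.2(i) and its maximizing rule are theirs. The contributions here are the characterization of the limit laws in a non-adaptive experiment, the multivariate size bound, and the minimax volume. The proof of the last uses Hunt–Stein averaging over a triangular group (see Bondar and Milnes, 1981).

Section 2 gives the setup and Section 3 the case in which the baseline is harmless. Section 4 derives the limit laws and worst-case sizes. Section 5 treats arbitrary confidence sets. Proofs are in the Appendix.

## 2. Setup and inferential target

Outcomes take values in $\mathbb R^d$, and row subscripts are suppressed. The $D_i$ are iid Bernoulli$(p)$ and independent of the array $\{(Y_i(0),\tau_i)\}_{i\le n}$. The probability $p\in(0,1)$ is fixed, and $q=p(1-p)$. The target is $\beta=E\tau_i$. Write $\eta_i=\tau_i-\beta$, let $\widehat\beta$ be the difference in means, and put $\widehat Q=\bar D(1-\bar D)$. The standard normal density and distribution function are $\phi$ and $\Phi$.

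Fix deterministic positive-semidefinite matrices $K_n=(\kappa_{ij})$ with unit diagonal and operator norm $\|K_n\|=o(n)$. Examples are the identity, Bartlett weights with bandwidth $o(n)$, and cluster indicators with largest cluster $o(n)$. Define
$$
\langle x,y\rangle_K=\frac1n\sum_{i,j}\kappa_{ij}x_iy_j',
\qquad
\widetilde\psi_i(b)=(D_i-\bar D)\{Y_i-\bar Y-(D_i-\bar D)b\},
$$
$$
\widehat V_n=\widehat Q^{-2}\langle\widetilde\psi(b),\widetilde\psi(b)\rangle_K,
\qquad
T_n=\widehat L_n^{-1}\sqrt n(\widehat\beta-\beta),
$$
where $\widehat L_n$ is the lower Cholesky factor of $\widehat V_n$. Statistics take a fixed value when an inverse does not exist.

Sections 3 and 4 cover both $b=\beta$ and $b=\widehat\beta$. For $d=1$ and $b=\beta$, comparing $T_n$ with normal quantiles is exactly the Gaussian projected bootstrap test of HH. The choice $K_n=I_n$ gives their iid multiplier test.

A *design* is a sequence of laws for the potential-outcome array.

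**Assumption 2.1 (Regular effects, arbitrary baseline dependence).**

1. For some positive-definite $\Omega$, $\ n^{-1/2}\sum_i\eta_i\to_d N(0,\Omega)$ and $\langle\eta,\eta\rangle_K\to_p\Omega$.
2. For some $\delta>0$, $\ \sup_n n^{-1}\sum_iE\{|Y_i(0)|^{2+\delta}+|\tau_i|^{2+\delta}\}<\infty$.

The first part says that $K_n$ correctly captures the dependence that survives the covariance filter. Nothing is assumed about dependence within the baseline, or between the baseline and the effects.

## 3. Benchmark: when the baseline can be ignored

The conditional variance of the assignment noise is
$$
S_n=\frac1{nq}\sum_iw_iw_i',\qquad w_i=Y_i(0)-\bar Y(0)+(1-p)\eta_i .
$$

**Lemma 3.1 (Joint limit).** *Under Assumption 2.1, $\widehat V_n=\Omega+S_n+o_p(1)$, and $(n^{-1/2}\sum_i\eta_i,\ S_n)$ is tight. Along any subsequence on which this pair converges in law to $(H,S)$,*
$$
\big(\sqrt n(\widehat\beta-\beta),\ \widehat V_n\big)\to_d\big(H+S^{1/2}N,\ \Omega+S\big),
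$$
*where $N\sim N(0,I_d)$ is independent of $(H,S)$.*

Conditioning on $S$ gives the following.

**Corollary 3.2 (Validity without mixing).** *Under Assumption 2.1, if $H$ and $S$ are independent in every subsequential limit, then $T_n\to_dN(0,I_d)$.*

The laws of large numbers in CHLS and HH make $S$ constant. The corollary shows that, in this setting, the projected test then allows any bandwidth $o(n)$ that works for the effects. No mixing or cumulant condition on the baseline is needed. The rest of the paper examines the remaining condition, independence of $H$ and $S$.

## 4. When the baseline matters: the distributional filter

Let $\mathcal B$ be the set of lower-triangular $d\times d$ matrices with nonnegative diagonal and $\|B\|\le1$. Let $\mathcal B^\circ$ contain those with positive diagonal and $\|B\|<1$. Take independent $Z,N\sim N(0,I_d)$ and $U\sim\text{Uniform}(0,1)$.

A *rule* is a Borel map $B=B(Z,U)$ into $\mathcal B$. It is *regular* if its values lie in a compact subset of $\mathcal B^\circ$. Put
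$$
T_B=BZ+(I-BB')^{1/2}N .
$$

Each regular rule generates a family of designs. Let $\theta=(A,\mu,\beta)$, where $A$ is lower triangular with positive diagonal and $\mu,\beta\in\mathbb R^d$. Draw $e_i,\xi_i$ iid $N(0,I_d)$, independent of $U$, and set
$$
Z_n=\sqrt n\,\bar e,\qquad B=B(Z_n,U),\qquad \Gamma=(B'B)^{-1}-I,
$$
$$
\tau_i=\beta+Ae_i,\qquad Y_i(0)=\mu+A\{-(1-p)e_i+(q\Gamma)^{1/2}\xi_i\}.\tag{1}
$$
Call this design $P_{\theta,B}$. Its units are exchangeable and its effects are iid Gaussian. Because the $\xi_i$ are centered and independent of everything else, all covariances between distinct units are zero. In the notation of HH, $\Delta_{\tau,n}=0$ and $V_n^\#=V_n$ for every $n$.

**Theorem 4.1 (Distributional filter).**

*(i) Under Assumption 2.1, every subsequence has a further subsequence along which $T_n\to_dT_B$ for some rule $B$.*

*(ii) For every regular rule and every $\theta$, the design $P_{\theta,B}$ satisfies Assumption 2.1 and $T_n\to_dT_B$. For any rule $B$, there are regular rules $B_k$ with $T_{B_k}\to T_B$ almost surely.*

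For a rejection region $E$, let $\operatorname{Size}(E)$ be the supremum of $\limsup_nP(T_n\in E)$ over designs satisfying Assumption 2.1.

**Theorem 4.2 (Worst-case size).** *Fix $p\in(0,1)$, $K_n$ as in Section 2, and $c>0$.*

*(i) For $d=1$, $\ \operatorname{Size}\{t>c\}=\Phi(-c)+\tfrac14e^{-c^2/2}$.*

*(ii) For $d=1$, with $u(c)=2\Phi(-c)+\tfrac12e^{-c^2/2}$,*
$$
u(c)-e^{3c^2/2}\Phi(-2c)\le\operatorname{Size}\{|t|>c\}\le u(c).
$$

*(iii) For every $d$, $\ P(\chi^2_{2d-1}>c)\le\operatorname{Size}\{|t|^2>c\}\le P(\chi^2_{2d}>c)$.*

*All three statements remain true if the supremum is restricted to the designs (1).*

Table 1 evaluates these formulas.

**Table 1.** Worst-case asymptotic size of nominal 5% tests, rounded.

| Test | Lower bound | Upper bound |
|---|---|---|
| One-sided, $d=1$ | 11.46% | 11.46% |
| Two-sided, $d=1$ | 10.9% | 12.3% |
| Wald, $d=2$ | 11% | 20% |
| Wald, $d=5$ | 27% | 35% |
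| Wald, $d=10$ | 50% | 57% |
| Wald, $d=20$ | 80% | 83% |

The extra degrees of freedom have a simple source. The sampling error in the effects is a single vector. If assignment noise is negligible along that vector, it contributes a full $\chi^2_d$ to the statistic. If assignment noise is large in the orthogonal directions, it contributes a further $\chi^2_{d-1}$.

Much of the distortion remains when the baseline is also an iid sample.

**Proposition 4.3 (Two iid samples).** *Let $p=1/2$, let $\tau_i=e_i$ be iid $N(0,I_d)$, and put $Z_n=\sqrt n\,\bar e$. For a Borel map $R$ into the orthogonal matrices and an independent $\xi\sim N(0,I_d)$, set*
$$
Y_i(0)=\tfrac12\{R(Z_n)(e_i-\bar e)+n^{-1/2}\xi\}.
$$
*Then the $Y_i(0)$ are exactly iid $N(0,I_d/4)$, and:*

*(i) If $d=1$, $R(z)=-1$ for $|z|>c$ and $R(z)=1$ otherwise, then*
$$P(|T_n|>c)\to P\big(\max\{|Z|,\ |Z+2N|/\sqrt5\}>c\big).$$
*At $c=1.96$ this is about 9.2%.*

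*(ii) If $R(z)=I-2zz'/|z|^2$, then $|T_n|^2\to_d\chi^2_d+\tfrac45\chi^2_{d-1}$, with independent summands.*

Thus separate weak-dependence conditions on the baseline and on the effects cannot justify the usual test. A joint restriction is needed.

## 5. A lower bound for all confidence sets

A better procedure might recognize the designs (1) and widen its confidence set only when necessary. This section determines how much any procedure can achieve.

A confidence set $C_n$ may be randomized, and its indicator is assumed jointly measurable. Take $b=\widehat\beta$ in $\widehat V_n$, and measure volume in standard-error units:
$$
\operatorname{vol}_n(C_n)=n^{d/2}\operatorname{Leb}(C_n)/(\det\widehat V_n)^{1/2},
$$
with value zero when $\widehat V_n$ is singular or undefined. In these units the Wald ellipsoid has volume $\omega_d(\alpha)$, the volume of a ball with squared radius $\chi^2_{d,1-\alpha}$.

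At $p=1/2$, the constant rule $B_0=I/2$ makes the units in (1) iid. The observed data then follow the normal linear model
$$
Y_i\mid D_i\sim N(\mu+D_i\beta,\ AA').
$$
I evaluate volume only at these models:
$$
\mathcal R(C)=\sup_\theta\ \limsup_n\ E_{\theta,B_0}\operatorname{vol}_n(C_n).
$$

For Borel $a:\mathbb R^d\to[0,1]$ and a fixed contraction $B$, put $\mathsf P_Ba(x)=E\,a(Bx+(I-BB')^{1/2}N)$. For $d=1$ these operators form the Ornstein–Uhlenbeck semigroup. Define
$$
v_d(\alpha)=\inf\Big\{\int a(t)\,dt\ :\ E\inf_{B\in\mathcal B^\circ}\mathsf P_Ba(Z)\ge1-\alpha\Big\}.\tag{2}
$$

**Theorem 5.1 (Minimax volume).** *Let $p=1/2$ and $\alpha\in(0,1)$.*

*(i) If $\liminf_nP_{\theta,B}(\beta\in C_n)\ge1-\alpha$ for every $\theta$ and every regular rule $B$, then*
$$\boxed{\mathcal R(C)\ge v_d(\alpha).}$$

*(ii) For every $\epsilon>0$, there is a randomized $C_n$ with $\mathcal R(C)\le v_d(\alpha)+\epsilon$ and $\liminf_nP(\beta\in C_n)\ge1-\alpha$ under every design satisfying Assumption 2.1.*

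Part (i) requires coverage only design by design, with no uniformity, and only for iid Gaussian effects. It rests on a finite-sample fact. Under every design (1) with $p=1/2$, the standardized residuals have exactly the law they have in the normal linear model, so they reveal nothing about $B$. The fitted location and scale are confounded with $\theta$, and the proof averages them out.

**Theorem 5.2 (Size of the loss).**

*(i) For every $d$ and $\alpha\in(0,1)$, $\ v_d(\alpha)>\omega_d(\alpha)$.*

*(ii) The minimax half-length satisfies $2.25<v_1(0.05)/2\le2.36$. As $\alpha\to0$,*
$$\{v_1(\alpha)/2\}^2=2\log\frac1{2\alpha}+o(1).$$

*(iii) For fixed $\alpha$, as $d\to\infty$,*
$$\log\{v_d(\alpha)/\omega_d(\alpha)\}=\tfrac d2\log2+O(\sqrt d).$$

**Remark 5.3 (Simple corrections).** The upper bounds need no randomization. By Theorem 4.2, the interval with 2.36 standard errors has asymptotic coverage at least 95% under Assumption 2.1, for every $p$. At $p=1/2$ its length is within 5% of the minimax length. The ellipsoid with critical value $\chi^2_{2d,1-\alpha}$ is likewise valid and attains the leading term in (iii).

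## 6. Conclusion

Under iid assignment, the baseline can be left out of the covariance correction, but it cannot be left entirely unrestricted at no cost. The projected test is valid when the effects satisfy Assumption 2.1 and the assignment variance is asymptotically independent of their sampling error. Without that independence, standard tests can over-reject even when the covariance correction is exactly zero. At $p=1/2$, every valid procedure must then give up precision at some iid normal model. The minimax loss is roughly 15% to 20% of the length of a 95% interval, and it approaches half the sample for joint inference on many outcomes. I have not found a closed form for $v_1(\alpha)$, and the minimax volume for $p\ne1/2$ remains open.

## Appendix A. Proofs for the benchmark and the distributional filter

### A.1 Proof of Lemma 3.1

We may take $\delta\le1$. By Jensen's inequality, $n^{-1}\sum_iE|w_i|^{2+\delta}$ is bounded, so $S_n$ is tight.

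**Linearization.** Put $\varepsilon_i=Y_i(0)-\bar Y(0)+D_i\eta_i$ and $\zeta_i=(D_i-p)w_i/q$. Since $(D_i-p)D_i=q+(1-p)(D_i-p)$,
$$
\psi_i:=(D_i-p)\varepsilon_i/q=\eta_i+\zeta_i .
$$
Given the potential outcomes, the $\zeta_i$ are independent and centered, with average covariance $S_n$. Hence $n^{-1/2}\sum_i\psi_i=O_p(1)$. Also $\bar\varepsilon=p\bar\eta+n^{-1}\sum_i(D_i-p)\eta_i=O_p(n^{-1/2})$. Therefore
$$
\sqrt n(\widehat\beta-\beta)=\frac q{\widehat Q\sqrt n}\sum_i\psi_i-\frac{\sqrt n(\bar D-p)\bar\varepsilon}{\widehat Q}=\frac1{\sqrt n}\sum_i(\eta_i+\zeta_i)+o_p(1).\tag{3}
$$

**Variance estimator.** By polarization it suffices to treat one linear combination of the outcomes, so take $d=1$. Then $\|x\|_K=\langle x,x\rangle_K^{1/2}$ is a seminorm. For $b\in\{\beta,\widehat\beta\}$,
$$
r_i:=\widetilde\psi_i(b)-q\psi_i=-(\bar D-p)\varepsilon_i-(D_i-\bar D)\{\bar\varepsilon+(D_i-\bar D)(b-\beta)\}.
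$$
Thus $\sum_ir_i^2=O_p(1)$ and $\|r\|_K^2=O_p(\|K_n\|/n)=o_p(1)$.

Define $\zeta^M$ and $S_n^M$ by replacing $w_i$ with $w_i\mathbf 1\{|w_i|\le M\}$. Because $K_n$ has unit diagonal,
$$
E\|\zeta-\zeta^M\|_K^2=E(S_n-S_n^M)\le CM^{-\delta}.
$$
Given the potential outcomes, $\|\zeta^M\|_K^2$ has mean $S_n^M$ and variance at most
$$C_Mn^{-2}\operatorname{tr}K_n^2\le C_M\|K_n\|/n=o(1).$$
The cross term $\langle\eta,\zeta^M\rangle_K$ has conditional mean zero and variance at most
$$C_Mn^{-2}\eta'K_n^2\eta\le C_M(\|K_n\|/n)\|\eta\|_K^2=o_p(1).$$
So $\|\eta+\zeta^M\|_K^2=\Omega+S_n^M+o_p(1)$. Apply the triangle inequality, letting $n\to\infty$ and then $M\to\infty$. Since $\widehat Q\to_pq$, this gives $\widehat V_n=\Omega+S_n+o_p(1)$.

**Joint limit.** Compare each conditional characteristic function with that of a Gaussian having the same covariance. For fixed $t\in\mathbb R^d$,
$$
\Big|E\big[e^{\mathrm i t'n^{-1/2}\sum_j\zeta_j}\,\big|\,\text{potential outcomes}\big]-e^{-t'S_nt/2}\Big|\le C_t\,n^{-1-\delta/2}\sum_j|w_j|^{2+\delta}.
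$$
The right side tends to zero in mean. Multiply by a bounded continuous function of $(n^{-1/2}\sum_i\eta_i,S_n)$ and take expectations. Along the subsequence, this shows
$$\Big(n^{-1/2}\sum_i\eta_i,\ S_n,\ n^{-1/2}\sum_i\zeta_i\Big)\to_d(H,S,S^{1/2}N).$$
Now use (3). ∎

### A.2 Proof of Theorem 4.1

(i) Take a subsequence as in Lemma 3.1. Let $L_0$ and $L$ be the lower Cholesky factors of $\Omega$ and $\Omega+S$. Set $Z=L_0^{-1}H$ and $B=L^{-1}L_0$. Then $Z\sim N(0,I_d)$ and
$$I-BB'=L^{-1}S(L^{-1})'\succeq0,$$
so $B\in\mathcal B$. The limit of $T_n$ is $BZ+L^{-1}S^{1/2}N$, whose law given $(Z,B)$ is $N(BZ,I-BB')$. Any joint law of $(Z,B)$ can be realized by a Borel map $B(Z,U)$.

(ii) In (1), $\Gamma$ is bounded, so all moments are bounded. The matrix $\langle\eta,\eta\rangle_K$ has mean $AA'$, and its entries have variance $O(n^{-2}\operatorname{tr}K_n^2)=o(1)$. Thus Assumption 2.1 holds with $\Omega=AA'$.

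We have $w_i=A(q\Gamma)^{1/2}\xi_i-\{\bar Y(0)-\mu\}$, and the last term is $o_p(1)$. So $S_n=A\Gamma A'+o_p(1)$. The law of $(Z_n,\Gamma)$ does not depend on $n$. In part (i) we therefore have $L_0=A$ and $L=AB^{-1}$, which returns the given rule.

Finally, $B_k=(1-1/k)B+I/(2k)$ is regular for any rule $B$, and $T_{B_k}\to T_B$. ∎

## Appendix B. Proofs of the size results

**Lemma B.1 (Law under the Proschan–Hunsberger rule).** *Let $d=1$, $c>0$ and $B=\min(|Z|/c,1)$. Then $T_B$ has density*
$$
f(t)=h(t)+h(-t)+\phi(t)\mathbf 1\{|t|>c\},\qquad h(t)=\tfrac c2e^{c^2/2-ct}\Phi(-|t-c|).
$$
*Moreover, $\int_c^\infty h=\tfrac14e^{-c^2/2}-\tfrac12\Phi(-c)$, and for $t\ge c$,*
$$
P(|T_B|>t)=2\Phi(-t)+e^{c^2/2-ct}\Phi(c-t)-e^{c^2/2+ct}\Phi(-c-t).\tag{4}
$$
*The function $h$ is increasing on $(-\infty,0]$, log-concave on $[0,c]$, and decreasing on $[c,\infty)$.*

*Proof.* On $0<Z<c$, write $Z=c\sin\varphi$. The joint density of $(\varphi,T_B)$ on this event is
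$$\frac c{2\pi}\exp\{-t^2/2-(t-c)^2\tan^2\varphi/2\}.$$
Craig's (1991) identity states that $\int_0^{\pi/2}e^{-x^2/(2\cos^2\varphi)}d\varphi=\pi\Phi(-|x|)$. Integrating over $\varphi$ therefore gives $h(t)$. The event $-c<Z<0$ contributes $h(-t)$, and $T_B=Z$ when $|Z|>c$.

For $t\ge c$, differentiation verifies
$$
2\int_t^\infty h(s)\,ds=e^{c^2/2-ct}\Phi(c-t)-\Phi(-t),\qquad
2\int_t^\infty h(-s)\,ds=\Phi(-t)-e^{c^2/2+ct}\Phi(-c-t).
$$
These yield both integral formulas. The shape claims follow from log-concavity of $\Phi$ and the inequality $\phi(x)>x\Phi(-x)$. ∎

### B.1 Proof of Theorem 4.2

By Theorem 4.1 and the portmanteau theorem, for open $E$,
$$
\sup_BP(T_B\in E)\le\operatorname{Size}(E)\le\sup_BP(T_B\in\bar E),
$$
where $B$ ranges over all rules. The lower bound uses only the designs (1). For $d=1$, $T_B$ has no atoms: it equals $Z$ when $B=1$ and is conditionally a nondegenerate normal otherwise.

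(i) Given $Z=x$, maximize $P(\rho x+\sqrt{1-\rho^2}N>c)$ over $\rho\in[0,1]$. The maximizer is $0$ for $x\le0$, $x/c$ for $0<x<c$, and $1$ for $x>c$. The three regions contribute $\Phi(-c)/2$, $\int_c^\infty h$ and $\Phi(-c)$. Lemma B.1 gives the sum.

(ii) The upper bound is twice (i), by symmetry. The lower bound is (4) at $t=c$.

(iii) The matrix $[\,B\ \ (I-BB')^{1/2}\,]$ has orthonormal rows. Hence $|T_B|^2\le|Z|^2+|N|^2\sim\chi^2_{2d}$.

For the lower bound, let the last row of $B$ be $\pm Z'/|Z|$, signed so that its last entry is nonnegative. Let all other rows be zero. Then $T_B=(N_1,\dots,N_{d-1},\pm|Z|)'$, so $|T_B|^2\sim\chi^2_{2d-1}$. ∎

### B.2 Proof of Proposition 4.3

The array $(e_i-\bar e)_i$ is independent of $Z_n$, and its law is unchanged by a common orthogonal map. Adding an independent $N(0,I/n)$ vector to every entry restores the iid standard normal law. This proves the first claim.

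Here $w_i=\{(I+R)e_i-R\bar e\}/2$, so $S_n=(I+R)(I+R)'+o_p(1)$. Apply Lemma 3.1 with $\Omega=I$ and $H=Z$. In (i), $S=0$ when $|Z|>c$ and $S=4$ otherwise. In (ii), $S=4\Pi$, where $\Pi$ projects onto $Z^\perp$. The limit of $|T_n|^2$ is then $|Z|^2+\frac45|\Pi N|^2$, and $|\Pi N|^2\sim\chi^2_{d-1}$ given $Z$. ∎

## Appendix C. Proofs of the minimax results

Call $a$ *feasible* if it satisfies the constraint in (2). For a regular rule, $T_B$ has a density, denoted $f_B$.

**Lemma C.1 (The variational problem).**

*(a) A function $a$ is feasible if and only if $\int af_B\ge1-\alpha$ for every regular rule.*

*(b) The infimum in (2) is finite and attained.*

*(c) For every $\epsilon>0$, some continuous $a:\mathbb R^d\to[0,1]$ has $\int a\le v_d(\alpha)+\epsilon$ and $Ea(T_B)\ge1-\alpha$ for every rule.*

*Proof.* (a) Feasibility implies the inequalities by conditioning on $(Z,U)$. Conversely, $B\mapsto\mathsf P_Ba(x)$ is continuous on $\{\|B\|<1\}$, since nondegenerate Gaussian laws vary continuously in total variation. Take a dense sequence in $\mathcal B^\circ$. The rule that minimizes $\mathsf P_Ba(Z)$ over its first $m$ terms is regular. Let $m\to\infty$ and use bounded convergence.

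(b) Since $|T_B|^2\le|Z|^2+|N|^2$, the indicator of the ball with squared radius $\chi^2_{2d,1-\alpha}$ is feasible. By (a), the feasible set is weak-$*$ compact in $L^\infty$. The functional $\int a=\sup_M\int_{|t|\le M}a$ is weak-$*$ lower semicontinuous.

(c) Let $a$ be optimal, and put $a_r=\mathsf P_{rI}a$ for $r\in(0,1)$. Then $a_r$ is continuous and $\int a_r=r^{-d}\int a$. For $B\in\mathcal B$, the continuity in (a) gives
$$\mathsf P_Ba_r=\mathsf P_{rB}a\ge\inf_{\widetilde B\in\mathcal B^\circ}\mathsf P_{\widetilde B}a.$$
Take $r$ close to one. ∎

The parameters $\theta=(A,\mu,\beta)$ form a group $G$ that acts on the data by $Y_i\mapsto\mu+D_i\beta+AY_i$. Its product is
$$
(A,\mu,\beta)(A_1,\mu_1,\beta_1)=(AA_1,\ \mu+A\mu_1,\ \beta+A\beta_1).
$$
Data from $P_{\theta,B}$ are the image under $\theta$ of data from $P_{\iota,B}$, where $\iota=(I,0,0)$.

For data from $P_{\iota,B}$, let $\widehat E$ be the $n\times d$ matrix of OLS residuals. Let $L_n$ be the lower Cholesky factor of $4\widehat E'\widehat E/n$, and let $\bar Y_0$ be the control mean. Define
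$$
g_n=(L_n,\bar Y_0,\widehat\beta),\qquad X_n=\big(D,\ \widehat E(L_n^{-1})'\big),\qquad t_n=\sqrt n\,L_n^{-1}\widehat\beta .
$$
The data equal $g_nX_n$. Take $n\ge d+2$. We ignore the event that one arm is empty, which has probability $2^{1-n}$ at $p=1/2$.

**Lemma C.2 (Residuals are uninformative).** *Let $p=1/2$ and let $B$ be regular. Under $P_{\iota,B}$:*

*(a) given $D$, $X_n$ is independent of $g_n$, and its law does not depend on $B$;*

*(b) $g_n$ is tight in $G$;*

*(c) $E\,\|\mathcal L(t_n\mid D)-\mathcal L(T_B)\|_{TV}\to0$.*

*Proof.* The outcomes are $Y_i=(D_i-\frac12)e_i+\frac12\Gamma^{1/2}\xi_i$. Let $\mathcal G$ be generated by $D$, $U$ and the arm means of $e$ and $\xi$. Then $Z_n$, $B$, $\bar Y_0$ and $\widehat\beta$ are $\mathcal G$-measurable.

Given $D$, the within-arm deviations of $e$ and $\xi$ are independent of the arm means and of $U$. Their law is unchanged by reversing signs in one arm. Since $I+\Gamma=B^{-1}(B^{-1})'$, we may write
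$$
\widehat E=\tfrac12W\,\Xi\,(B^{-1})' .
$$
Here $W$ is an $n\times(n-2)$ orthonormal basis for the complement of the arm indicators. The matrix $\Xi$ is $(n-2)\times d$, standard Gaussian and independent of $\mathcal G$.

Write its QR decomposition as $\Xi=\sqrt n\,OJ_n'$, with $J_n$ lower triangular with positive diagonal. By rotation invariance, $O$ is a uniform orthonormal frame independent of $J_n$. The law of large numbers gives $J_n\to_pI$. Thus
$$L_n=B^{-1}J_n,\qquad X_n=(D,\ \tfrac12\sqrt n\,WO),$$
which proves (a). It also proves (b), since $\bar Y_0$ and $\widehat\beta$ tend to zero in probability.

With subscripts denoting arm means,
$$
\widehat\beta=\bar e+(\tfrac12-\bar D)(\bar e_1-\bar e_0)+\tfrac12\Gamma^{1/2}(\bar\xi_1-\bar\xi_0).
$$
Given $D$, the two differences are independent $N(0,I/(n\widehat Q))$ vectors and are independent of $\bar e$. Given $(D,Z_n,U,J_n)$, therefore, $t_n$ is Gaussian with mean $J_n^{-1}BZ_n$ and covariance
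$$
\widehat Q^{-1}J_n^{-1}B\{(\tfrac12-\bar D)^2I+\Gamma/4\}B'(J_n^{-1})' .
$$
These parameters differ by $o_p(1)$ from $BZ_n$ and $B\Gamma B'=I-BB'$. The last matrix is uniformly positive definite, so the two conditional Gaussian laws are $o_p(1)$ apart in total variation. Integrate over $(Z_n,U,J_n)$ and use independence of $(Z_n,U)$ from $D$ to obtain (c). ∎

### C.1 Proof of Theorem 5.1

**Lower bound.** Assume $\mathcal R(C)<\infty$. The group $G$ is a semidirect product of $\mathbb R^{2d}$ and the triangular group, so it is a solvable Lie group. Such groups are amenable and satisfy Reiter's condition (Bondar and Milnes, 1981). That is, there are probability measures $\nu_k$ on $G$ with
$$
\sup_{g\in\mathcal K}\|\nu_kg-\nu_k\|_{TV}\to0\quad\text{for every compact }\mathcal K\subset G,
$$
where $\nu_kg$ is the law of $\theta g$ for $\theta\sim\nu_k$. By Lemma C.2(b), for each regular rule,
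$$
\delta_k(B):=\limsup_nE_{\iota,B}\|\nu_kg_n-\nu_k\|_{TV}\to0\quad\text{as }k\to\infty .
$$

For $g=(A_g,\mu_g,\beta_g)$, let $F_n(g,t,x)$ be the probability, over the procedure's randomization, that $C_n(gx)$ contains $\beta_g-n^{-1/2}A_gt$. Define
$$
a_{n,k}(t)=E\int F_n(g,t,X_n)\,\nu_k(dg).
$$
By Lemma C.2(a), this function is the same for all regular rules.

*Coverage.* Under $P_{\theta,B}$, the data are $gX_n$ with $g=\theta g_n$. The product formula gives $\beta=\beta_g-n^{-1/2}A_gt_n$. Hence
$$
\int P_{\theta,B}(\beta\in C_n)\,\nu_k(d\theta)=E_{\iota,B}\int F_n(\theta g_n,t_n,X_n)\,\nu_k(d\theta).
$$
Replacing $\theta g_n$ by $\theta$ changes the right side by at most $\delta_k(B)+o(1)$. By Lemma C.2(a) and (c), $t_n$ can then be replaced by an independent copy of $T_B$, with error $o(1)$. Fatou's lemma on the left side gives
$$
\liminf_n\int a_{n,k}f_B\ge1-\alpha-\delta_k(B).\tag{5}
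$$

*Volume.* Fix $M$, and let $b_M$ be the volume of the ball of radius $M$. For data $gX_n$, put
$$
m_n=\int_{|t|\le M}\mathbf 1\{\beta_g-n^{-1/2}A_gt\in C_n\}\,dt\le\min\Big\{b_M,\ \frac{n^{d/2}\operatorname{Leb}(C_n)}{\det A_g}\Big\}.
$$
Under $P_{\theta,B_0}$, both $A_gA_g'$ and $\widehat V_n$ converge in probability to $4AA'$. Since $m_n$ is bounded, $\limsup_nE_{\theta,B_0}m_n\le\mathcal R(C)$ for every $\theta$. Integrate against $\nu_k$, apply the reverse Fatou lemma, and again replace $\theta g_n$ by $\theta$. This yields
$$
\limsup_n\int_{|t|\le M}a_{n,k}\le\mathcal R(C)+b_M\,\delta_k(B_0).\tag{6}
$$

Let $a_k$ be a weak-$*$ subsequential limit of $a_{n,k}$ as $n\to\infty$. Let $a$ be a weak-$*$ subsequential limit of $a_k$. By (5) and Lemma C.1(a), $a$ is feasible. By (6), $\int_{|t|\le M}a\le\mathcal R(C)$ for every $M$. Hence $v_d(\alpha)\le\mathcal R(C)$.

**Upper bound.** Take $a$ from Lemma C.1(c) and an independent uniform variable $U^*$. Define
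$$
C_n=\{b:\ a(\widehat L_n^{-1}\sqrt n(\widehat\beta-b))>U^*\},
$$
with $C_n$ empty if $\widehat V_n$ is singular or undefined. Its expected normalized volume is at most $\int a$. Its coverage is $Ea(T_n)+o(1)$. By Theorem 4.1(i), every subsequential limit of the coverage equals $Ea(T_B)\ge1-\alpha$ for some rule $B$. ∎

### C.2 Proof of Theorem 5.2

We use the Neyman–Pearson inequality. If $f\ge\lambda$ on a set $E$, $f\le\lambda$ off $E$, and $0\le a\le1$, then
$$
\int af\le\int_Ef+\lambda\Big(\int a-\operatorname{Leb}E\Big).\tag{7}
$$

**(i)** A constant rule gives $T_B\sim N(0,I_d)$, so (7) yields $v_d\ge\omega_d$. If equality held, the optimizer from Lemma C.1(b) would equal the indicator of the Wald ball almost everywhere.

For that indicator, take $B=rI$. Letting $r\uparrow1$ shows that $\inf_B\mathsf P_Ba(x)=0$ outside the closed ball. Letting $r\downarrow0$ shows that the infimum is at most $1-\alpha$ inside it. The left side of the constraint is then at most $(1-\alpha)^2$, a contradiction.

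**(ii)** By Theorem 4.2(ii), the indicator of $[-c,c]$ is feasible whenever $u(c)\le\alpha$. Since $u(2.36)<0.0492$ and $u(c)\sim\frac12e^{-c^2/2}$, both upper bounds follow. For the lower bounds, it suffices by Lemma C.1(c) to consider functions with $Ea(T_B)\ge1-\alpha$ for all rules.

At $\alpha=0.05$, use Lemma B.1 with $c=2$. On $[0,2]$,
$$
f\ge\min\{h(0),h(2)\}+h(-2)=\tfrac12e^{-2}+e^6\Phi(-4)>0.080 .
$$
On $(2,\infty)$, $f$ is decreasing, and $f(2.25)<0.072$. So (7) applies with $E=[-2.25,2.25]$ and $\lambda=f(2.25)$. By (4),
$$
P(|T_B|>2.25)=2\Phi(-2.25)+e^{-2.5}\Phi(-0.25)-e^{6.5}\Phi(-4.25)>0.0502 .
$$
It follows that $\int a\ge4.5+0.0002/0.072$, so $v_1(0.05)>4.5$.

As $\alpha\to0$, use Lemma B.1 with $c=\frac12\int a$, which diverges by (i). For large $c$ we have $h(0)\ge h(c)$. The function $h(|t|)\le f(t)$ then satisfies the hypothesis of (7) with $E=[-c,c]$ and $\lambda=h(c)$. Therefore
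$$
\alpha\ge\int\{1-a(t)\}h(|t|)\,dt\ge2\int_c^\infty h=\tfrac12e^{-c^2/2}-\Phi(-c).
$$
The right side is $\{\frac12+o(1)\}e^{-c^2/2}$, so $c^2\ge2\log\{1/(2\alpha)\}-o(1)$.

**(iii)** For fixed $\lambda>0$, Stirling's formula shows that a ball with squared radius $\lambda d+O(\sqrt d)$ has volume $(2\pi e\lambda)^{d/2}e^{O(\sqrt d)}$. The Wald ball has $\lambda=1$, and the feasible ball in Lemma C.1(b) has $\lambda=2$. It remains to prove $v_d\ge(4\pi e)^{d/2}e^{-O(\sqrt d)}$.

Put $\ell=\lfloor\sqrt d\rfloor$ and $m=\lfloor d/\ell\rfloor$. Split the first $m\ell$ coordinates of $Z$ into blocks $Z^{(1)},\dots,Z^{(m)}$ of length $\ell$, and do the same for $N$. Use $U$ to generate independent uniform unit vectors $u_2,\dots,u_m\in\mathbb R^\ell$.

For $j=2,\dots,m$, let block $(j,j-1)$ of $B$ be $u_j(Z^{(j-1)})'/|Z^{(j-1)}|$, and let all other entries be zero. This is a lower-triangular contraction. Block $j\ge2$ of $T_B$ is
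$$
|Z^{(j-1)}|\,u_j+(I-u_ju_j')N^{(j)} .
$$
These blocks are independent and spherically symmetric, with squared norms distributed as $\chi^2_{2\ell-1}$. The other coordinates, fewer than $2\ell$ in number, are independent standard normals.

At squared radius $s$, the ratio of one block's density to the $N(0,2I_\ell)$ density is
$$
\sqrt2\,\frac{\Gamma(\ell/2)}{\Gamma(\ell-1/2)}\,s^{(\ell-1)/2}e^{-s/4},
$$
where $\Gamma(\cdot)$ is the gamma function. The ratio is largest at $s=2(\ell-1)$, where Stirling's formula gives $\sqrt2+o(1)$. It is thus bounded by an absolute constant. The ratio of the $N(0,1)$ density to the $N(0,2)$ density is at most $\sqrt2$. There are $O(\sqrt d)$ factors in total, so $T_B$ has a density satisfying
$$
f(t)\le e^{C\sqrt d}(4\pi)^{-d/2}e^{-|t|^2/4}.
$$

Also, $|T_B|^2$ is chi-squared with $d+(m-1)(\ell-1)=2d-O(\sqrt d)$ degrees of freedom. By Chebyshev's inequality, some $C_\alpha$ satisfies
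$$P(|T_B|^2<2d-C_\alpha\sqrt d)\le(1-\alpha)/2 .$$
Every $a$ with $Ea(T_B)\ge1-\alpha$ therefore satisfies
$$
\frac{1-\alpha}2\le\int_{|t|^2\ge2d-C_\alpha\sqrt d}af\le e^{O(\sqrt d)}(4\pi e)^{-d/2}\int a .
$$
Lemma C.1(c) completes the proof. ∎

## References

Barrios, T., R. Diamond, G. W. Imbens and M. Kolesár (2012). Clustering, spatial correlations, and randomization inference. *Journal of the American Statistical Association* 107, 578–591.

Bondar, J. V. and P. Milnes (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 57, 103–128.

Boswijk, H. P., G. Cavaliere, I. Georgiev and A. Rahbek (2021). Bootstrapping non-stationary stochastic volatility. *Journal of Econometrics* 224, 161–180.

Cavaliere, G. and I. Georgiev (2020). Inference under random limit bootstrap measures. *Econometrica* 88, 2547–2574.

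Chetverikov, D., J. Hahn, Z. Liao and A. Santos (2023). Standard errors when a regressor is randomly assigned. arXiv:2303.10306.

Craig, J. W. (1991). A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proceedings of IEEE MILCOM*, 571–575.

Ding, P., L. Lei, Z. Zhang and W. Zhou (2026). Two routes to validity: nonstandard standard errors are more robust than we think. arXiv:2612.17969.

Hounyo, U. and J. Hwang (2026). Bootstrap inference with a randomly assigned regressor: covariance filtering and the limits of marginal resampling. arXiv:2610.04217.

Proschan, M. A. and S. A. Hunsberger (1995). Designed extension of studies based on conditional power. *Biometrics* 51, 1315–1324.

Zhang, Z., P. Ding, W. Zhou and H. Wang (2025). With random regressors, least squares inference is robust to correlated errors with unknown correlation structure. *Biometrika* 112; arXiv:2410.05567.
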